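# Paired-cut stochastic approximation methods for competing with sample average approximation in nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an expectation of convex $M$-Lipschitz functions over a compact convex set of diameter $D$ in $\mathbb R^n$. We ask whether a stochastic approximation (SA) method, which discards each scenario after use, can be as accurate as sample average approximation (SAA) on each individual instance. The answer depends on how many cuts are taken from a scenario. We give a one-pass method that takes at most two cuts from each of $\mathcal O(m\log\log m)$ scenarios. For any $\theta\in(0,1/80]$, its expected error exceeds that of SAA with $m$ scenarios by at most $\mathcal O(\theta)$ times the expected gap between the out-of-sample and in-sample costs of SAA, plus $\mathcal O(nMD\log m/(\theta m))$. No smoothness, growth or uniqueness condition is needed. In contrast, for large $n$, every black-box method that takes one cut per scenario needs $\Omega(n^{1/4}/\log n)$ times as many scenarios as SAA on some two-stage linear program for which the above remainder is negligible. This holds however many cuts the method stores.

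**Keywords.** stochastic convex optimization, stochastic approximation, sample average approximation, multi-cut method, lower complexity bound.

**AMS subject classifications.** 62L20, 68Q25, 90C15, 90C25, 90C60.

## 1 Introduction

The subject of this paper is the stochastic convex optimization problem

$$f_*:=\min\{f(x):=\mathbb E[F(x,\xi)]\ :\ x\in X\}.\tag{1}$$

We work under three conditions: i) $X\subset\mathbb R^n$ is compact and convex, with diameter at most $D$; ii) $F(\cdot,\xi)$ is convex, and an oracle returns its value and a subgradient $s(x,\xi)$; and iii) $\|s(x,\xi)\|\le M$. Our goals are to give a one-pass method that competes with SAA on every instance, and to show that the usual SA oracle model admits no such method.

Two-stage stochastic programming is the main application. There, $F(x,\xi)$ is the first-stage cost plus the value of a recourse problem, and one solve of that problem yields the cut

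$$\ell(\cdot,x;\xi):=F(x,\xi)+\langle s(x,\xi),\cdot-x\rangle\le F(\cdot,\xi).\tag{2}$$

SAA stores $m$ independent scenarios and computes a minimizer $\hat x_m$ over $X$ of $\hat f_m:=\frac1m\sum_iF(\cdot,\xi_i)$, typically by solving each recourse problem many times. Its accuracy is described by the risk, the bias and the expected gap [14]:

$$\mathcal R_m:=\mathbb E[f(\hat x_m)]-f_*,\qquad \mathcal B_m:=f_*-\mathbb E[\min_X\hat f_m],\qquad \mathcal G_m:=\mathcal R_m+\mathcal B_m.\tag{3}$$

All three are nonnegative. They can be far below the worst-case SA bound $MD/\sqrt m$, both in theory [21] and on standard test problems [13].

An SA method discards each scenario after use. We call it *unpaired* if it takes only one cut from each scenario. An unpaired method may still keep all its cuts and combine them in any way.

**Literature Review.** Robust SA [17] attains the rate $\mathcal O(MD/\sqrt N)$ with $N$ scenarios. Stochastic decomposition [9] builds multi-cut models but retains scenarios. Liang, Monteiro and Zhang [12], whose work is our starting point, bring multi-cut models into SA in order to avoid this storage. They take the maximum of several averaged cuts and prove a nearly optimal worst-case rate. Dimension-dependent worst-case bounds for cutting-plane methods with noisy subgradients are given in [15]. The methods of [12, 15, 17] are unpaired.

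Instance-wise comparisons with SAA are known under regularity conditions. For smooth problems with a positive definite Hessian at the solution, averaged SA has the same limiting covariance as SAA [19]. Duchi and Ruan [5] and Davis, Drusvyatskiy and Jiang [4] extend this to constrained and nonsmooth problems that have a smooth local structure and second-order growth. The closest finite-sample result is due to Frostig, Ge, Kakade and Sidford [7], who compete with SAA in one pass, using two gradients per sample, for smooth and strongly convex problems. Zhu, Chatterjee, Duchi and Lafferty [23] treat arbitrary convex functions, but their adaptive algorithm is one-dimensional. To our knowledge, neither a comparison with SAA for general nonsmooth problems nor an obstruction of the kind proved here was known.

We borrow several ideas. Correcting a batch estimate by a difference of two sampled gradients is the device of [7, 10]. Carmon, Livni and Yehudayoff [2] use the nonnegativity of linearization errors to analyze SAA. Averages of past query points serve as accuracy certificates in [11, 18]. Our inner iteration is the online Newton step [8], applied to general convex losses as in [6]. Our lower bound uses a staircase of affine pieces as in [16] and a relative entropy argument as in [1].

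**Contributions.** We prove three results.

1. The multi-phase paired-cut method (M-PC) takes at most two cuts from each of $\mathcal O(m\log\log m)$ scenarios. Under conditions i)–iii), for any chosen $\theta\in(0,1/80]$, its output satisfies
$$\mathbb E[f(\bar x)]-f_*\le\mathcal R_m+\mathcal O\Big(\theta\,\mathcal G_m+\frac{nMD\log m}{\theta m}\Big).$$
2. With other parameters, M-PC solves an SAA problem with $S$ scenarios to expected accuracy $\mathcal O(nMDS^{-3/5}\log S)$. It takes a single cut from each of these scenarios and uses $o(S)$ auxiliary ones. If the costs have finite variance, its estimate of $f_*$ has the same limit law as the SAA optimal value.
3. For large $n$, every unpaired black-box method loses a factor $\Omega(n^{1/4}/\log n)$ in sample size against SAA on some two-stage linear program. This occurs even when the remainder in item 1 is negligible.

Thus, for competing with SAA, a second cut from the same scenario achieves what no bundle of cuts from different scenarios can.

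**Organization of the paper.** Section 2 states the assumptions and describes one phase of the method. Section 3 presents M-PC and its guarantees. Section 4 proves the lower bound. Section 5 gives the postponed analysis of one phase. Section 6 discusses limitations, and Appendix A collects technical results.

### 1.1 Basic definitions and notation

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\|u\|_H^2:=\langle Hu,u\rangle$. We put $a_+:=\max\{a,0\}$ and $a_-:=(-a)_+$. Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant that may change from line to line. We fix a solution $x_*$ of (1) and any measurable rule for choosing $\hat x_m$, and define

$$\Delta(u):=f(u)-f_*,\qquad \rho:=\frac{nMD\log m}{m}.$$

## 2 A Paired-Cut Framework

### 2.1 Assumptions on the problem

Let $\xi$ be a random vector with law $P$. We assume:

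- **(A1)** $X$ is nonempty, compact and convex, with diameter at most $D>0$, and a point $z_0\in X$ is given.
- **(A2)** $F$ and $s$ are measurable, $F(x,\cdot)$ is integrable, and, for almost every $\xi$, inequality (2) holds on $X$ for all $x\in X$.
- **(A3)** For some $M>0$ and almost every $\xi$, $\|s(x,\xi)\|\le M$ for all $x\in X$.

It follows that $F(\cdot,\xi)$ is convex and $M$-Lipschitz on $X$, and that $g(x):=\mathbb E[s(x,\xi)]$ is a subgradient of $f$ at $x$. Condition (A3) is stronger than the second-moment bound in [12]. A Lipschitz composite term can be included in $F$.

### 2.2 Motivation for this work

Draw an *anchor* $w$ from a finitely supported distribution $\mu$ on $X$, independently of $\xi$, and write

$$F(u,\xi)=\ell(u,w;\xi)+Z(u;w,\xi).$$

The first term is affine in $u$, so its average over a stream of scenarios can be stored exactly. The second term is $2M$-Lipschitz and takes values in $[0,2MD]$. Its variance is therefore at most $2MD$ times its mean

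$$\gamma_\mu(u):=\mathbb E[Z(u;w,\xi)]=f(u)-\mathbb E_{w\sim\mu}[f(w)+\langle g(w),u-w\rangle].\tag{4}$$

If this mean is small at all nearly optimal points, almost all the relevant noise lies in the affine term. A subgradient of the other term costs two cuts from the same scenario. We measure the quality of $\mu$ by

$$\varepsilon(\mu):=\max_{u\in X}\{\gamma_\mu(u)-2\Delta(u)\}\in[0,2MD].\tag{5}$$

For smooth problems one anchors at a single nearly optimal point [7, 10]. This is not enough here. If $f(x)=x_+$ on $[-1,1]$ and $\mu$ is concentrated at any $w>0$, then $\varepsilon(\mu)\ge\gamma_\mu(-1)=1$. We therefore use all query points of one phase as the anchors of the next.

### 2.3 The single-phase method

All draws below are independent of earlier ones.

---

**Algorithm 1** (S-PC)

**Input:** Integers $m\ge4$ and $S\ge64m$, a scalar $\theta\in(0,1/80]$, and an anchor distribution $\mu$.

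**0.** Draw $S$ pairs $(w_i^0,\xi_i^0)$ from $\mu\otimes P$ and accumulate
$$L(\cdot)=\frac1S\sum_{i=1}^S\ell(\cdot,w_i^0;\xi_i^0).$$
Set $\lambda=\theta/(3MD)$, $H_0=I/D^2$, $x_1=z_0$ and $j=1$.

**1.** Draw $(w_j,\xi_j)$ from $\mu\otimes P$ and form
$$\Gamma_j(\cdot)=L(\cdot)+\ell(\cdot,x_j;\xi_j)-\ell(\cdot,w_j;\xi_j),\qquad v_j=\nabla\Gamma_j.$$

**2.** Set $H_j=H_{j-1}+\lambda^2v_jv_j^\top$ and
$$x_{j+1}=\operatorname*{argmin}_{u\in X}\Big\{\Gamma_j(u)+\frac1{2\lambda}\|u-x_j\|_{H_j}^2\Big\}.$$

**3.** If $j<m$, increase $j$ by one and return to step 1.

**Output:** $\bar x=\frac1m\sum_{j=1}^mx_j$, $\ U=\frac1m\sum_{j=1}^m\Gamma_j(x_j)$, and the empirical distribution $\mu^+$ of $x_1,\dots,x_m$.

---

The next result compares one phase with SAA. Its proof is given in Section 5.

**Proposition 2.1.** *Assume (A1)–(A3). Let $\varepsilon=\varepsilon(\mu)$, and let $\hat f_S$ be the SAA function of the scenarios drawn in step 0. Then:*

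*a)* $\ \mathbb E[\varepsilon(\mu^+)+\tfrac12\Delta(\bar x)]\le\mathcal B_m+22\theta\varepsilon+C\rho/\theta$;

*b)* $\ \mathbb E[\Delta(\bar x)]\le\mathcal R_m+C\theta(\mathcal G_m+\varepsilon)+C\rho/\theta$;

*c)* $\ \mathbb E[\hat f_S(\bar x)-\min_X\hat f_S]+\mathbb E|U-\min_X\hat f_S|\le C\theta(\mathcal B_m+\varepsilon)+C\rho/\theta$.

## 3 The Multi-phase Paired-Cut Method

Proposition 2.1(a) shows that a phase improves the anchors until their quality reaches the SAA bias, up to the remainder. With a suitable schedule for $\theta$, this takes $\mathcal O(\log\log m)$ phases.

---

**Algorithm 2** (M-PC)

**Input:** Integers $m\ge4$ and $S\ge64m$, and a scalar $\the\in(0,1/80]$.

**0.** Let $J=\lceil\log_2\log_2m\rceil$, and let $\mu_0$ be concentrated at $z_0$.

**1.** For $l=1,\dots,J$, let $\mu_l$ be the distribution returned by S-PC$(m,64m,\theta_l,\mu_{l-1})$, where $\theta_l=m^{-2^{-l}}/80$.

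**2.** Run S-PC$(m,S,\theta,\mu_J)$.

**Output:** The pair $(\bar x,U)$ returned in step 2.

---

**Theorem 3.1.** *Assume (A1)–(A3). M-PC draws $S+(65J+1)m$ scenarios, takes at most two cuts from each, and satisfies*

$$\mathbb E[f(\bar x)]-f_*\le\min\{\mathcal R_m+C\theta\,\mathcal G_m,\ 4\mathcal B_m\}+\frac{CnMD\log m}{\theta m}.\tag{6}$$

*Moreover, the SAA function $\hat f_S$ of the batch drawn in step 0 of the last phase satisfies*

$$\mathbb E[\hat f_S(\bar x)-\min_X\hat f_S]+\mathbb E|U-\min_X\hat f_S|\le C\theta\,\mathcal B_m+\frac{CnMD\log m}{\theta m}.\tag{7}$$

Three remarks are in order. First, the choice $S=64m$ gives a total of $\mathcal O(m\log\log m)$ oracle calls. Second, the only problem constants used are $M$ and $D$. Any structure that makes the SAA gap small is exploited automatically, down to the level of the remainder. Third, the method stores $\mathcal O(m)$ points and one matrix, but no scenario.

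**Proof of Theorem 3.1.** The counts are immediate. Put $a_l=m^{2^{-l}}$ and $\varepsilon_l=\mathbb E[\varepsilon(\mu_l)]$. Applying Proposition 2.1(a) conditionally on $\mu_{l-1}$, we obtain a universal constant $C_1\ge1$ such that

$$\varepsilon_l\le\mathcal B_m+\frac{\varepsilon_{l-1}}{2a_l}+C_1\rho a_l.$$

We have $\varepsilon_0\le2MD\le2\rho a_0$ and $a_{l-1}=a_l^2$. Induction therefore gives $\varepsilon_l\le2\mathcal B_m+2C_1\rho a_l$. Since $a_J\le2$, it follows that $\varepsilon_J\le2\mathcal B_m+4C_1\rho$.

Now apply Proposition 2.1 to the last phase, conditionally on $\mu_J$. Parts (a) and (b) give the two bounds in (6), where we use $2(1+44\theta)\le4$. Part (c) gives (7). ∎

For a large last batch, the auxiliary scenarios are a vanishing fraction of the total.

**Corollary 3.2.** *Assume (A1)–(A3). Let $m=\lceil S^{4/5}\rceil$ and $\theta=m^{-1/4}/80$, with $S$ large enough that $S\ge64m$. Then M-PC makes $(1+o(1))S$ oracle calls, and the left side of (7) is at most $CnMDS^{-3/5}\log S$.*

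*If in addition $\mathbb E[F(z_0,\xi)^2]<\infty$, then, as $S\to\infty$, $\sqrt S\,(U-f_*)$ converges in distribution to $\min_{x\in X_*}\mathbb G(x)$. Here $X_*$ is the solution set of (1), and $\mathbb G$ is the centered Gaussian process with the covariance of $F(\cdot,\xi)$. In particular, the limit is $N(0,\operatorname{Var}F(x_*,\xi))$ when the solution is unique.*

**Proof.** Projected subgradient descent over $m$ scenarios has average regret at most $MD/\sqrt m$ [24]. Each of its expected costs is at least $f_*$, so $\mathcal B_m\le MD/\sqrt m$. Substitution into (7) gives the first claim. Hence $\sqrt S\,(U-\min_X\hat f_S)\to0$ in mean. By [20, Theorem 5.7], $\sqrt S\,(\min_X\hat f_S-f_*)$ has the stated limit whenever $X$ is compact, $F(\cdot,\xi)$ has a square-integrable Lipschitz constant, and $F(z_0,\xi)$ is square-integrable. ∎

## 4 A Lower Bound for Unpaired Methods

An *unpaired method with $N$ scenarios* chooses $x_1,\dots,x_{N+1}\in X$ successively, each as a measurable function of the earlier answers and a random seed. For $t\le N$, it receives only the answer $(F(x_t,\xi_t),s(x_t,\xi_t))$, with a fresh scenario $\xi_t$. Its output is $x_{N+1}$. Memory and computation are unrestricted.

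**Theorem 4.1.** *Let $K\ge100$, an even $n\ge64K^4$, and $1\le m\le e^{n/5}$ be integers. There is a family of two-stage linear programs satisfying (A1)–(A3), with common $X\subset\mathbb R^n$, $P$, $M$ and $D$, such that:*

*a) $MD\le n^3\sqrt m$, and every member has $\mathcal G_m\le150K^2/\sqrt n$;*

*b) for every unpaired method with $N\le10^{-7}mK/\log n$ scenarios, some member has $\mathbb E[f(x_{N+1})]-f_*\ge1/3$.*

To compare this with Theorem 3.1, fix a small $\eta>0$, take $K=\lfloor\eta n^{1/4}\rfloor$ and $n^{10}\le m\le e^{n/5}$, and let $n$ grow. Then $\rho\le n^4\log m/\sqrt m\to0$. SAA with $m$ scenarios, and M-PC with $\mathcal O(m\log\log m)$ scenarios, both have error $\mathcal O(\eta^2)+o(1)$. An unpaired method needs $\Omega(\eta\,mn^{1/4}/\log n)$ scenarios even to get below $1/3$. So no unpaired method satisfies a bound like (6), even with additional factors that are polylogarithmic in $m$ and $n$.

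We now construct the family. Let $d=n/2$, write $x=(y,z)\in\mathbb R^d\times\mathbb R^d$, and set

$$X=\Big\{y\in[0,1]^d:\sum_iy_i\le K\Big\}\times[-d^2,d^2]^d,\qquad \alpha=24K,\qquad \nu=\frac1{8\sqrt{\log d}}.$$

A member is specified by a $d\times d$ matrix $A$ with $\|A\|\le3\alpha\sqrt d$ and by indices $i_1,\dots,i_K\in\{1,\dots,d\}$. Its objective is

$$f(y,z)=\max\Big\{\frac1d\|z-Ay\|_1,\ \max_{1\le j\le K}\Big(1-\frac jK-y_{i_j}\Big)\Big\}.\tag{8}$$

On $X$ we have $\|y\|\le\sqrt K$ and $\|Ay\|_\infty\le d^2$. Hence $f_*=0$, attained at $x_*=(y_*,Ay_*)$, where $y_*$ is the indicator vector of $\{i_1,\dots,i_K\}$.

If the first term in (8) attains the maximum, let $g(x)=(-A^\top\varsigma,\varsigma)/d$, with $\varsigma=\operatorname{sign}(z-Ay)$. Otherwise, let $g(x)=(-e_{i_j},0)$ for the first maximizing $j$, where $e_i$ is the $i$-th coordinate vector.

Let $\psi\sim N(0,I_{n+1})$, and split $\psi\,\mathbf 1\{\|\psi\|^2\le10n\}$ into blocks $(\psi^0,\psi^y,\psi^z)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. Define

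$$(\xi^0,\xi^y)=\nu\alpha\sqrt{m/d}\ (\psi^0,\psi^y),\qquad \xi^z=\frac{\nu\sqrt m}d\,\psi^z,\tag{9}$$

$$F(x,\xi)=f(x)+\xi^0+\langle\xi^y,y\rangle+\langle\xi^z,z\rangle,\qquad s(x,\xi)=g(x)+(\xi^y,\xi^z).$$

The function $F(x,\xi)$ is the value of a linear program with $x$ in its right-hand side and $\xi$ in its cost. We have $\mathbb E[\xi]=0$, $\|g\|\le4\alpha$ and $\|\xi\|\le\alpha\sqrt m$. Thus (A1)–(A3) hold with $M=5\alpha\sqrt m$ and $D=3d^{5/2}$, and $MD\le n^3\sqrt m$.

The affine pieces in (8) are visible only when $z$ is close to $Ay$. We will see that exposing them requires learning $Ay$ in $\Omega(K)$ independent directions.

**Lemma 4.2.** *Every member satisfies $\mathcal G_m\le150K^2/\sqrt n$.*

**Proof.** Let $\zeta=(\zeta^y,\zeta^z)$ be the average of $m$ independent copies of $(\xi^y,\xi^z)$, and let $q=-\langle\zeta,\hat x_m-x_*\rangle$. Then $\mathcal G_m=\mathbb E[q]$. Optimality of $\hat x_m$ gives $f(\hat x_m)\le q$, so $q\le2q-f(\hat x_m)$. For $x\in X$,

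$$\langle\zeta,x-x_*\rangle=\langle\zeta^z,z-Ay\rangle+\langle\zeta^y+A^\top\zeta^z,y-y_*\rangle.$$

Using (8), $\|z-Ay\|_\infty\le2d^2$ and $\|y-y_*\|_1\le2K$, we obtain

$$q\le2d^2\sum_{i=1}^d\big(2|\zeta_i^z|-1/d\big)_++4K\|\zeta^y+A^\top\zeta^z\|_\infty.$$

The right side is convex in $\zeta$. By symmetry, the truncation of $\psi$ is a conditional expectation of $\psi$. By Jensen's inequality, we may therefore bound the expectation using untruncated noise.

Then $\zeta_i^z\sim N(0,\nu^2/d^2)$, so the first term has mean at most $2d^2e^{-1/(8\nu^2)}=2d^{-6}$. Each coordinate of $\zeta^y+A^\top\zeta^z$ is centered Gaussian with variance at most $10\nu^2\alpha^2/d$. The second term thus has mean at most

$$4K\nu\alpha\sqrt{20\log(2d)/d}\le96K^2/\sqrt d.$$

The sum is at most $100K^2/\sqrt d\le150K^2/\sqrt n$. ∎

Fix a method as in Theorem 4.1(b), and choose the instance at random. The indices are independent and uniform; for convenience we extend them to an infinite sequence. Independently, $A$ has independent $N(0,\alpha^2)$ entries conditioned on $\|A\|\le3\alpha\sqrt d$. This event has probability at least $1-e^{-d/2}\ge1/2$ [3, Theorem II.13]. In the next two lemmas, the noise in (9) is not truncated.

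Count the output as query $N+1$. Call a query $x_t=(y_t,z_t)$ *inside* if $\|z_t-Ay_t\|_1\le d$. Starting from $V_0=\{0\}$, call it *new* if it is inside and

$$\operatorname{dist}(y_t,V_{t-1})>\frac1{4K}.$$

Set $V_t=V_{t-1}+\mathbb Ry_t$ after a new query, and $V_t=V_{t-1}$ otherwise. Let $r=\lfloor K/50\rfloor$, and let $\mathcal E$ be the event that at least $r$ queries are new.

**Lemma 4.3.** *We have $\mathbb P(\mathcal E)\le1/10$.*

**Proof.** Given $x_t$, an answer is equivalent to the coefficient vector of its cut, which is $(b,g(x_t))+\xi_t$. Here $b=0$ for the first term in (8), and $b=1-j/K$ for piece $j$. Let $\mathbb Q$ be the joint law of the instance, the seed and the answers when the method receives $\xi_t$ alone as the coefficient vector.

For the first term in (8), the two blocks of $g$ have norms at most $3\alpha$ and $1/\sqrt d$. By (9), such a query contributes at most $(9d+d)/(2m\nu^2)$ to the relative entropy. An affine piece contributes less. The chain rule gives

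$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le320\,Nd\log d/m.\tag{10}$$

Under $\mathbb Q$, the queries are independent of $A$. Condition on them. Consider times $t_1<\dots<t_r$ such that each $y_{t_k}$ is at distance more than $1/(4K)$ from the span of the preceding ones.

Suppose first that $A$ is Gaussian without conditioning. Given $Ay_{t_1},\dots,Ay_{t_{k-1}}$, the vector $Ay_{t_k}$ is Gaussian with covariance at least $(\alpha/(4K))^2I=36I$. Bounding its density, we see that query $t_k$ is inside with conditional probability at most

$$\frac{(2d)^d}{d!}(72\pi)^{-d/2}\le\Big(\frac{2e}{\sqrt{72\pi}}\Big)^d\le e^{-d}.$$

The conditioning on $\|A\|$ at most doubles probabilities. A union bound over the times gives $\mathbb Q(\mathcal E)\le2(N+1)^re^{-dr}$. Since $N+1\le e^{d/2}$, we obtain $\log(1/\mathbb Q(\mathcal E))\ge dr/4$.

The data-processing inequality gives

$$\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2.$$

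Combining this with (10) and $r\ge K/100$ yields

$$\mathbb P(\mathcal E)\le\frac{128000\,N\log d}{mK}+\frac4{dr}\le\frac1{10}.\qquad∎$$

**Lemma 4.4.** *We have $\mathbb P(f(x_{N+1})\ge0.49)\ge4/5$.*

**Proof.** Call a coordinate $i$ *covered* at time $t$ if the projection of $e_i$ onto $V_t$ has norm greater than $1/(4K^{3/2})$. The squares of these norms sum to $\dim V_t$. Hence at most $16K^3r\le d/2$ coordinates are covered while $\dim V_t\le r$.

Let $j_t$ be the first $j$ such that $i_j$ is not covered at time $t$. Then $j_0=1$, and $j_t$ is nondecreasing and changes only at new queries.

If query $t$ is inside, then $\operatorname{dist}(y_t,V_t)\le1/(4K)$. Therefore

$$(y_t)_{i_{j_t}}\le\frac{\sqrt K}{4K^{3/2}}+\frac1{4K}=\frac1{2K}.\tag{11}$$

Since $y_t\ge0$, piece $j_t$ then strictly exceeds every later piece. If the query is not inside, the first term in (8) exceeds all the pieces. In both cases, the answer can be computed without the indices beyond $j_t$.

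We may thus generate the run by drawing $i_j$ only when $i_1,\dots,i_{j-1}$ are all covered. At that moment, $i_j$ is uniform and independent of everything generated so far. While $\dim V_t\le r$, it is uncovered with probability at least $1/2$. Hence each of the first $r$ new queries increases $j_t$ by at most $2$ in conditional expectation.

Let $\bar\jmath$ be the value of $j_t$ after the $r$-th new query, or at time $N+1$ if there are fewer. Then $\mathbb E[\bar\jmath]\le1+2r\le K/20$, so $\mathbb P(\bar\jmath>K/2)\le1/10$.

By Lemma 4.3, we have $j_{N+1}\le K/2$ with probability at least $4/5$. On this event, an output that is not inside has value greater than $1$. By (11), an output that is inside has value at least $1/2-1/(2K)\ge0.49$. ∎

**Proof of Theorem 4.1.** Part (a) follows from the construction and Lemma 4.2. For part (b), note that

$$\mathbb P(\|\psi\|^2>10n)\le2^{(n+1)/2}e^{-5n/2}\le e^{-n}.$$

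The runs with truncated and untruncated noise therefore agree except with probability $Ne^{-n}\le1/10$. By Lemma 4.4, the expected error averaged over the instance is at least $0.7\cdot0.49>1/3$. Some member has expected error at least $1/3$. ∎

## 5 Proof of Proposition 2.1

Fix $\mu$, and write $\gamma=\gamma_\mu$ and $\varepsilon=\varepsilon(\mu)$. By (5),

$$0\le\gamma(u)\le2\Delta(u)+\varepsilon\qquad\forall u\in X.\tag{12}$$

Define

$$\zeta=\nabla L-\mathbb E[s(w,\xi)],\qquad e(u)=\langle\zeta,u-x_*\rangle,\qquad \tilde f=L+\gamma.$$

By (4), $\tilde f-f$ is affine with gradient $\zeta$. Hence $\tilde f$ is convex and

$$\tilde f(u)-\tilde f(x_*)=\Delta(u)+e(u).\tag{13}$$

Moreover, $\hat f_S-\tilde f=\frac1S\sum_iZ(\cdot;w_i^0,\xi_i^0)-\gamma$. Lemma A.1 and (12) provide a random variable $T_1\ge0$ with $\mathbb E[T_1]\le C\rho/\theta$ such that

$$|\hat f_S(u)-\tilde f(u)|\le\beta(u):=\theta(2\Delta(u)+\varepsilon)+T_1\qquad\forall u\in X.\tag{14}$$

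For the analysis only, we introduce a second batch of $m$ independent pairs from $\mu\otimes P$. Its objects are denoted $\zeta'$, $e'$, $\tilde f'$, $\hat f'$, $T_1'$ and $\beta'$, and they satisfy (13) and (14). Its SAA solution $\hat x'$ satisfies

$$\mathbb E[\Delta(\hat x')]=\mathcal R_m,\qquad \mathbb E[\hat f'(x_*)-\hat f'(\hat x')]=\mathcal B_m.$$

The first lemma bounds the effect of the slope error $\zeta$ by the SAA bias.

**Lemma 5.1.** *Let $\kappa=\sqrt{S/m}\ge8$. The second batch can be coupled with the run so that*

$$D\,\mathbb E\|\kappa\zeta-\zeta'\|\le C\rho.\tag{15}$$

*Moreover, there is a random variable $\omega\ge0$ such that*

$$|e(u)|\le\frac{\Delta(u)}4+\frac\omega8\quad\forall u\in X,\qquad \mathbb E[\omega]\le2\mathcal B_m+4\theta\varepsilon+C\rho/\theta.\tag{16}$$

**Proof.** The vectors $\zeta$ and $\zeta'$ are averages of $S$ and $m$ independent copies of one centered vector of norm at most $2M$. Let $\Sigma$ be its covariance. By Lemma A.3, the laws of $\kappa\zeta$, $-\kappa\zeta$ and $\zeta'$ are all within Wasserstein distance $C\sqrt nM\log m/m$ of $N(0,\Sigma/m)$. Couple $\kappa\zeta$ and $\zeta'$ optimally, and then draw the run and the second batch from their conditional laws given these vectors. This gives (15).

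The function

$$W(p)=\max_{u\in X}\{-\langle p,u-x_*\rangle-2\Delta(u)\}$$

is nonnegative and $D$-Lipschitz. Let $\omega=W(\kappa\zeta)+W(-\kappa\zeta)$. Then $\kappa|e(u)|\le2\Delta(u)+\omega$, which gives the first part of (16). The Wasserstein bounds give $\mathbb E[\omega]\le2\mathbb E[W(\zeta')]+C\rho$.

Finally, (13) and (14) for the second batch imply, for all $u\in X$,

$$-e'(u)-\Delta(u)=\tilde f'(x_*)-\tilde f'(u)\le\hat f'(x_*)-\hat f'(\hat x')+2\theta\Delta(u)+2\theta\varepsilon+2T_1'.$$

Since $2\theta\le1$, it follows that $\mathbb E[W(\zeta')]\le\mathcal B_m+2\theta\varepsilon+C\rho/\theta$. ∎

The next lemma shows that steps 1–3 nearly minimize $\tilde f$ and produce good anchors at the same time. Put

$$\bar\Delta=\frac1m\sum_{j=1}^m\Delta(x_j)\ge\Delta(\bar x),\qquad \bar U=\frac1m\sum_{j=1}^m\tilde f(x_j)\ge\tilde f(\bar x).$$

**Lemma 5.2.** *There is a random variable $T_2\ge0$ with $\mathbb E[T_2]\le C\rho/\theta$ such that, simultaneously for all $u\in X$,*

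$$\gamma_{\mu^+}(u)+\bar U-\tilde f(u)\le\delta(u):=20\theta\big(\Delta(u)+\bar\Delta+\omega+\varepsilon\big)+T_2.\tag{17}$$

**Proof.** Let $r_j(u)=\langle v_j,x_j-u\rangle$. Write $\mathbb E_j$ for expectation conditional on all draws preceding $(w_j,\xi_j)$, and define

$$Q_\pm(u)=\frac1m\sum_{j=1}^m\mathbb E_j[(r_j(u))_\pm].$$

Since $\mathbb E_j[v_j]=g(x_j)+\zeta$, definition (4) for $\mu^+$ and identity (13) give

$$Q_+(u)-Q_-(u)=\gamma_{\mu^+}(u)+\bar\Delta-\Delta(u)+e(\bar x)-e(u)=\gamma_{\mu^+}(u)+\bar U-\tilde f(u).\tag{18}$$

Lemma A.2 implies

$$\frac{1-\theta}m\sum_j(r_j(u))_+\le\frac{1+\theta}m\sum_j(r_j(u))_-+C\rho/\theta.$$

Since $\|v_j\|\le3M$, Lemma A.1 applies to the functions $(r_j)_+$ and to the functions $(r_j)_-$. Hence $(1-\theta)^2Q_+\le(1+\theta)^2Q_-+T$ on $X$, for some $T\ge0$ with $\mathbb E[T]\le C\rho/\theta$. With $T_2=T/(1-\theta)^2$, we obtain

$$Q_+(u)-Q_-(u)\le5\theta\,Q_-(u)+T_2.\tag{19}$$

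It remains to bound $Q_-$, and this is where the pairing is used. Let $Z_j=Z(\cdot;w_j,\xi_j)$. Both cuts in $\Gamma_j$ come from $\xi_j$, so $v_j$ is a subgradient of $L+Z_j$ at $x_j$. As $Z_j\ge0$, this yields

$$(r_j(u))_-\le Z_j(u)+(L(u)-L(x_j))_+.$$

Since $L=\tilde f-\gamma$, relations (12), (13) and (16) give

$$L(u)-L(x_j)\le\tfrac54\Delta(u)+\tfrac54\Delta(x_j)+\tfrac14\omega+\varepsilon.$$

Also $\mathbb E_j[Z_j(u)]=\gamma(u)\le2\Delta(u)+\varepsilon$. Therefore $Q_-(u)\le4(\Delta(u)+\bar\Delta+\omega+\varepsilon)$. Combining this with (18) and (19) proves (17). ∎

**Proof of Proposition 2.1.**

a) Insert (16) and $20\theta\le1/4$ into (17), using the middle expression in (18). For all $u\in X$, we get

$$\gamma_{\mu^+}(u)+\tfrac12\bar\Delta\le\tfrac32\Delta(u)+\tfrac12\omega+20\theta\varepsilon+T_2.$$

Subtract $2\Delta(u)$, maximize over $u$, and take expectations. By (16),

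$$\mathbb E[\varepsilon(\mu^+)+\tfrac12\bar\Delta]\le\mathcal B_m+22\theta\varepsilon+C\rho/\theta.$$

This proves (a). Together with (16), it also gives

$$\mathbb E[\bar\Delta+\omega]\le C(\mathcal B_m+\varepsilon+\rho/\theta).\tag{20}$$

b) Let $a=\Delta(\bar x)-\Delta(\hat x')$ and $b=\langle\zeta,\bar x-\hat x'\rangle$. Inequality (17) at $u=\hat x'$ gives $a+b\le\delta(\hat x')$. On the other hand, (13) and (14) for the second batch give

$$0\le\hat f'(\bar x)-\hat f'(\hat x')\le a+\kappa b+\beta'(\bar x)+\beta'(\hat x')+D\|\kappa\zeta-\zeta'\|.$$

Eliminating $b$ and using $\kappa\ge8$, we obtain

$$a\le2\delta(\hat x')+\beta'(\bar x)+\beta'(\hat x')+D\|\kappa\zeta-\zeta'\|.$$

By (15) and (20), the right side has mean at most $C\theta(\mathcal R_m+\mathcal B_m+\varepsilon)+C\rho/\theta$. Since $\mathbb E[a]=\mathbb E[\Delta(\bar x)]-\mathcal R_m$, part (b) follows.

c) Let $\hat x$ minimize $\hat f_S$ over $X$. By (13) and (14), $\Delta(\hat x)+e(\hat x)\le\beta(\hat x)+\beta(x_*)$. With (16), this gives $\Delta(\hat x)\le\omega+\varepsilon+4T_1$. Next, (14) and (17) yield

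$$\min_X\hat f_S\le\hat f_S(\bar x)\le\bar U+\beta(\bar x)\le\min_X\hat f_S+\delta(\hat x)+\beta(\hat x)+\beta(\bar x).$$

Thus both $\hat f_S(\bar x)-\min_X\hat f_S$ and $|\bar U-\min_X\hat f_S|$ are at most $\delta(\hat x)+\beta(\hat x)+\beta(\bar x)$. By (20), this quantity has mean at most $C\theta(\mathcal B_m+\varepsilon)+C\rho/\theta$.

Finally, $U-\bar U=\frac1m\sum_j(Z_j(x_j)-\gamma(x_j))$ is an average of martingale differences. Since $Z_j^2\le2MD\,Z_j$, inequality (12) gives

$$\mathbb E|U-\bar U|\le\Big(\frac{2MD}m\,\mathbb E[2\bar\Delta+\varepsilon]\Big)^{1/2}\le\theta\,\mathbb E[2\bar\Delta+\varepsilon]+\rho/\theta.$$

Another application of (20) proves (c). ∎

## 6 Concluding Remarks

For convex problems with uniformly Lipschitz scenarios on a compact set, two cuts per scenario suffice to compete with SAA in one pass. The cost is a factor $\mathcal O(\log\log m)$ in sample size and the additive terms in (6). With one cut per scenario, a loss polynomial in the dimension is unavoidable.

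Several questions remain. First, we do not claim that the exponent $1/4$, the factor $\log\log m$, or the remainder in (6) is optimal. Second, M-PC stores its anchors and solves prox subproblems in a matrix norm. We have not tested it numerically, and a version with the small memory of [12] would be useful. Third, Theorem 4.1 concerns the black-box oracle, and does not restrict methods that inspect the data of the recourse problem. Finally, it would be useful to replace (A3) by a moment condition.

## A Technical Results

**Lemma A.1.** *Let $k\ge m\ge4$ and $\theta\in(0,1]$. Let $Y_1,\dots,Y_k:X\to[0,3MD]$ be $3M$-Lipschitz random functions adapted to a filtration $(\mathcal F_j)$, and put $\bar Y_j(u)=\mathbb E[Y_j(u)\mid\mathcal F_{j-1}]$. There is a random variable $T\ge0$ with $\mathbb E[T]\le C\rho/\theta$ such that*

$$\Big|\frac1k\sum_{j=1}^k\big(Y_j(u)-\bar Y_j(u)\big)\Big|\le\frac\theta k\sum_{j=1}^k\bar Y_j(u)+T\qquad\forall u\in X.$$

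**Proof.** Let $\lambda=\theta/(3MD)$ and $\Phi_\pm=\pm\sum_j(Y_j-\bar Y_j)-\theta\sum_j\bar Y_j$. We have $e^a\le1+a+a^2$ for $|a|\le1$, and $\lambda Y_j^2\le\theta Y_j$. Successive conditioning therefore gives $\mathbb E[e^{\lambda\Phi_\pm(u)}]\le1$ for each fixed $u$.

Take a $(D/k)$-net of $X$ with at most $(3k)^n$ points. By Jensen's inequality, the expected maximum of $(\Phi_\pm)_+$ over the net and both signs is at most $\lambda^{-1}\log(1+2(3k)^n)$. The functions $\Phi_\pm$ are $9kM$-Lipschitz, so passing from the net to $X$ adds at most $9MD$. Divide by $k$ and use $\log k/k\le\log m/m$. ∎

The next lemma is the standard estimate for the online Newton step [8].

**Lemma A.2.** *In S-PC, for every $u\in X$, the numbers $r_j=\langle v_j,x_j-u\rangle$ satisfy*

$$\sum_{j=1}^mr_j\le\theta\sum_{j=1}^m|r_j|+Cm\rho/\theta.$$

**Proof.** The optimality condition in step 2 and Young's inequality give

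$$2\lambda r_j\le\|x_j-u\|_{H_j}^2-\|x_{j+1}-u\|_{H_j}^2+\lambda^2\|v_j\|_{H_j^{-1}}^2.$$

We have $\|x_j-u\|_{H_j}^2=\|x_j-u\|_{H_{j-1}}^2+\lambda^2r_j^2$, and

$$\lambda^2\|v_j\|_{H_j^{-1}}^2=1-\frac{\det H_{j-1}}{\det H_j}\le\log\frac{\det H_j}{\det H_{j-1}}.$$

Since $\lambda\|v_j\|\le1/D$, we also have $H_m\preceq(1+m)H_0$. Summation yields

$$2\lambda\sum_jr_j\le1+\lambda^2\sum_jr_j^2+n\log(1+m).$$

The claim follows because $\lambda|r_j|\le\theta$. ∎

**Lemma A.3** (Zhai [22, Theorem 1.1]). *Let $k\ge2$, and let $Y_1,\dots,Y_k$ be independent and identically distributed centered vectors in $\mathbb R^n$, with covariance $\Sigma$ and $\|Y_j\|\le b$ almost surely. The quadratic Wasserstein distance between the law of $k^{-1/2}\sum_jY_j$ and $N(0,\Sigma)$ is at most $Cb\sqrt n\,\log k/\sqrt k$.*
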